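# A Short Convergence Proof for Decentralized AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit two decentralized stochastic compositional gradient methods that Gao, Duan, Zhang and Wu proposed for maximizing the Area Under the Precision-Recall Curve (AUPRC). Their analysis uses six lemmas, the central one imported from the single-machine literature. We give a short, self-contained proof that covers both methods at once. It consists of one elementary inequality for moving averages, applied twice along the network-averaged iterate. The resulting bound is term by term at least as good as the original ones, and it allows a larger learning rate. We also show that the singularity of the outer-level function does not affect the rate, although the methods perform no projection.

## 1 Introduction

AUPRC is a standard measure of classification quality on imbalanced data. Its usual surrogate is an average of ratios, so maximizing it is a stochastic compositional problem [11]. For data spread over a network, Gao et al. [3] proposed SE-DSCGDM, which communicates in every iteration, and CE-DSCGDM, which communicates once every $p$ iterations. Their main results, Theorems 4.1 and 4.2 of [3], give an $\mathcal O(1/\epsilon^4)$ sample complexity with a constant batch size.

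Two difficulties arise in proving such a result. First, the inner-level estimator and the momentum both chase moving targets. Their lag must be paid for by the decrease of the objective, which controls only the motion of the *average* iterate. Second, a single minibatch both updates the inner-level estimator and selects the entries of it that are read. The proof in [3] delegates these issues to a single-machine estimate from [13], applied on each device.

To avoid that estimate, we compare every estimator with its target at the average iterate. The motion of the local iterates then never appears, and their disagreement is only an additive bias. We measure all errors in one root-mean-square norm over the whole run. A moving average is nonexpansive in this norm, so the errors combine by the triangle inequality. The minibatch dependence is handled by observing that one update moves the estimator very little. Table 1 compares the arguments. Our contributions are as follows.

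- We prove both theorems of [3], with their explicit constants, from three short lemmas. No convergence result is cited, and no coupled recursions or potential function are needed.
- The bounds hold in expectation and with $\beta=\gamma$, the setting of [3, Lemma 5.4]. We show that they are false for unrestricted $\beta$, and the same proof gives a valid bound for every pair $(\beta,\gamma)$.
- In a supplement that the main proof does not use, we show that the constants of the outer-level function can be chosen independently of the hyperparameters. This is taken for granted in [3].

| Analysis | Setting | Estimation errors | Minibatch dependence |
|---|---|---|---|
| SOX [12] | Single machine | Two coupled recursions with a cancellation between them | Avoided by changing the algorithm |
| Gao et al. [3] | Decentralized, $p=1$ and $p>1$ separately | Imported from [13] | Inside the imported lemma |
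| This work | Decentralized, all $p\ge1$ | Lemma 5.1, used twice | One triangle inequality |

Table 1: The structure of the closest existing proofs and of ours.

## 2 Related Works

### 2.1 AUPRC Maximization

The compositional formulation is due to Qi et al. [11]. Wang et al. [13] introduced the inner-level estimator used here, with a projection, and obtained the $\mathcal O(1/\epsilon^4)$ complexity on a single machine. Wang and Yang [12] analyzed a different estimator, which is read before it is updated. In the decentralized setting, Wu et al. [14] studied methods that keep no per-sample estimator. For the algorithms of [3], we know of no analysis other than the original one. Our comparison refers to the proof in Section 5 of that paper, as we did not have access to its appendix.

### 2.2 Stochastic Compositional and Decentralized Optimization

**Moving Averages.** Averaging inner-level values and gradients on a single timescale goes back to Ghadimi et al. [4]. Jiang et al. [5] give a recent multilevel analysis in terms of time-averaged errors. Unrolling a momentum error into initial, noise and drift terms is the device of Cutkosky and Mehta [2], and it has been used for compositional problems in [1]. Lemma 5.1 is a mean-square version of it that allows a bias. The descent inequality we use is standard [6].

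**Decentralized Optimization.** Following the average iterate and bounding the consensus error by a geometric series are standard steps [7, 8], and [3] has consensus bounds of the same type. Closing a loop of inequalities between norms of whole sequences follows the small-gain approach of Nedić et al. [10]. Our contribution is to combine these tools so that the decentralized compositional problem needs nothing further.

## 3 Preliminaries

### 3.1 Stochastic Compositional Optimization for AUPRC Maximization

Each of $K$ devices holds $n$ labeled samples $(\mathbf a_j^k,b_j^k)$, of which the first $m$ are positive. Let $\ell_{ij}^k(\mathbf x)$ be the surrogate for the event that the model $\mathbf x$ ranks sample $j$ above sample $i$ on device $k$. Define

$$
\omega_{ij}^k(\mathbf x)=\ell_{ij}^k(\mathbf x)\begin{bmatrix}\mathbb I(b_j^k=1)\\1\end{bmatrix},\qquad g_i^k=\sum_{j=1}^n\omega_{ij}^k,\qquad f(\mathbf y)=-\frac{y_1}{y_2}.
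$$

The goal is to minimize

$$
F=\frac1K\sum_{k=1}^KF^k,\qquad F^k(\mathbf x)=\frac1m\sum_{i=1}^mf(g_i^k(\mathbf x)).
$$

A minibatch $\mathcal S$ of size $B$ gives the estimate $\tilde g_i^k=\frac nB\sum_{j\in\mathcal S}\omega_{ij}^k$. A bar denotes the average over devices, and $\|\cdot\|$ is the Euclidean or operator norm.

### 3.2 Problem Setup

We use the assumptions of [3]. We omit its bound on $\nabla\omega$, which follows from Assumption 2.

**Assumption 1.** $0<C\le\ell_{ij}^k\le M$.

**Assumption 2.** Each $\ell_{ij}^k$ is $C_\ell$-Lipschitz and has an $L_\ell$-Lipschitz gradient.

**Assumption 3.** The mixing matrix $W=[w_{kj}]$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\lambda:=\|W-J\|<1$, where $J=\mathbf 1\mathbf 1^T/K$.

As in [3], the bound is expressed through regularity constants. We allow any constants with the following properties.

- For every minibatch, $\|\tilde g_i^k\|\le G$ and $\|\nabla\tilde g_i^k\|\le C_g$. By averaging, $g_i^k$ obeys the same bounds. Moreover, $\nabla g_i^k$ is $L_g$-Lipschitz.
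- We have $\|\nabla f\|\le C_f$ and $\|\nabla^2f\|\le L_f$ on a convex subset of $\{y_2>0\}$. This subset contains all values of the $g_i^k$ and all points where the algorithm evaluates $\nabla f$.
- $L_F\ge C_fL_g+C_g^2L_f$. This is the usual chain-rule constant, so $F$ is $L_F$-smooth.

Such constants exist. For the first item, take $(G,C_g,L_g)=\sqrt2\,n\,(M,C_\ell,L_\ell)$. For the second, note that

$$
\nabla f(\mathbf y)=\frac1{y_2}\begin{bmatrix}-1\\y_1/y_2\end{bmatrix},\qquad \nabla^2f(\mathbf y)=\frac1{y_2^2}\begin{bmatrix}0&1\\1&-2y_1/y_2\end{bmatrix}.
$$

Hence, for $\tau>0$,

$$
\|\nabla f\|\le\frac{\sqrt2}{\tau},\qquad\|\nabla^2f\|\le\frac3{\tau^2}\qquad\text{on }\ \Omega_\tau=\{0\le y_1\le y_2,\ y_2\ge\tau\}.\tag{3.1}
$$

With $c=nC$, all values of $g_i^k$ and $\tilde g_i^k$ lie in $\Omega_c$. Algorithm 1 below evaluates $\nabla f$ only in $\Omega_{\beta c}$. Proposition 4.1 removes this dependence on $\beta$.

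Throughout, we write

$$
r=m/B\ge1,\qquad D=C_gC_f,\qquad H=C_gL_fG,\qquad\Delta=F(\mathbf x_0)-\inf F\le1.
$$

The formulas above give $\nabla f(\mathbf y)=-\nabla^2f(\mathbf y)\,\mathbf y$, and therefore

$$
\|\nabla F(\mathbf x)\|\le H\quad\text{for all }\mathbf x.\tag{3.2}
$$

## 4 Decentralized Stochastic Compositional Gradient Descent with Momentum

Algorithm 1 is SE-DSCGDM when $p=1$ and CE-DSCGDM when $p>1$.

---

**Algorithm 1** SE-DSCGDM and CE-DSCGDM [3]

**Input:** $\mathbf x_0^k=\mathbf x_0$, $\beta,\gamma\in(0,1)$, $\eta>0$, and an integer $p\ge1$.

For $t=0,\dots,T-1$, each device $k$ performs the following steps.

1. Draw uniform $B$-subsets $\mathcal B_t^k\subseteq\{1,\dots,m\}$ and $\mathcal S_t^k\subseteq\{1,\dots,n\}$, all draws being independent. Form $\tilde g_i^k$ from $\mathcal S_t^k$.
2. $\mathbf U_{i,t+1}^k=(1-\beta)\mathbf U_{i,t}^k+\beta\mathbf z_{i,t}^k$ for $i\le m$, where $\mathbf z_{i,t}^k=r\,\mathbb I(i\in\mathcal B_t^k)\,\tilde g_i^k(\mathbf x_t^k)$.
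3. $\mathbf v_t^k=\frac1B\sum_{i\in\mathcal B_t^k}\nabla\tilde g_i^k(\mathbf x_t^k)^T\nabla f(\mathbf U_{i,t+1}^k)$.
4. $\mathbf m_{t+1}^k=(1-\gamma)\mathbf m_t^k+\gamma\mathbf v_t^k$ and $\tilde{\mathbf x}_{t+1}^k=\mathbf x_t^k-\eta\mathbf m_{t+1}^k$.
5. $\mathbf x_{t+1}^k=\sum_jw_{kj}\tilde{\mathbf x}_{t+1}^j$ if $p$ divides $t+1$, and $\mathbf x_{t+1}^k=\tilde{\mathbf x}_{t+1}^k$ otherwise.

---

The initial estimators are not specified in [3]. We take $\mathbf m_0^k=\mathbf 0$ and any fixed $\mathbf U_{i,0}^k\in\{0\le y_1\le y_2\}$ within distance $G$ of $g_i^k(\mathbf x_0)$. Both $\mathbf 0$ and $(0,c)^T$ qualify.

**THEOREM 4.1.** *Suppose that Assumptions 1–3 hold and $\eta\le\min\{\beta,\gamma\}/(2\sqrt2L_F)$. Let $R=p\eta D/(1-\lambda)$ and*

$$
Z=L_FR+\sqrt{\frac{H^2}{2\gamma T}+\gamma D^2}+H\sqrt{\frac1{2\beta T}+\beta r}+2\beta rH.
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar{\mathbf x}_t)\|^2\le\frac{2\Delta}{\eta T}+2Z^2.\tag{4.1}
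$$

*If $\beta=\gamma$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar{\mathbf x}_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{8p^2\eta^2C_g^2C_f^2L_F^2}{(1-\lambda)^2}+\frac{10C_g^2L_f^2G^2}{\gamma T}+2\gamma\Big(10C_g^2L_f^2G^2\frac mB+2C_g^2C_f^2\Big).\tag{4.2}
$$

**Remark 1.** Eq. (4.2) contains both theorems of [3]. Their condition $\eta\le\gamma/(2\sqrt{2L_F^2+10C_g^4})$ implies ours. For $p=1$, Eq. (4.2) is their Eq. (4.8) without the term $2C_g^2L_f^2/(\gamma T)$. For $p>1$, it also replaces the factor $16(1+(1-\lambda)^{-2})$ in their Eq. (4.11) by $8(1-\lambda)^{-2}$.

**Remark 2.** The condition $\beta=\gamma$ appears in Lemma 5.4 of [3] but not in the theorem statements, whose bounds do not involve $\beta$. Some such condition is necessary.

To see this, take $B=1$ and any instance with $\nabla F(\mathbf x_0)\ne\mathbf 0$. Then $f\circ\tilde g_i^k$ is constant, so $\beta=1$ gives $\mathbf v_t^k=\mathbf 0$ and the iterates never move. Fix constants valid on $\Omega_{c/2}$, which serve for all $\beta\ge1/2$. Choose $\gamma,\eta,T$ so that the claimed bound is below $\|\nabla F(\mathbf x_0)\|^2$. There are finitely many sample paths, each continuous in $\beta$, so the bound fails for $\beta$ close to $1$.

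Since $f$ is singular at $y_2=0$, a rate in $T$ also requires constants that stay bounded as $\beta\to0$. In [13] a projection ensures this. Appendix A shows that none is needed.

**PROPOSITION 4.1.** *If every $\mathbf U_{i,0}^k$ has second coordinate at least $c$, then Theorem 4.1 also holds with $C_f=26/c$ and $L_f=400/c^2$.*

**Remark 3.** Take $\beta=\gamma=T^{-1/2}$, $\eta=\gamma/(2\sqrt2L_F)$ and $B=\mathcal O(1)$. The bound becomes $\mathcal O\big(T^{-1/2}+p^2/((1-\lambda)^2T)\big)$. For $p=\lceil T^\alpha\rceil$ with $0\le\alpha\le1/4$, it falls below $\epsilon^2$ after $\mathcal O(1/\epsilon^4)$ samples per device and $\mathcal O(1/\epsilon^{4-4\alpha})$ communication rounds.

## 5 Proof

### 5.1 Key Lemmas

Let $\mathcal F_t$ be generated by the minibatches drawn before iteration $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a random sequence, which may or may not depend on $k$ and $i$, define the norm

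$$
\|\mathbf y_{i,t}^k\|_T=\Big(\frac1{TKm}\sum_{t=0}^{T-1}\sum_{k=1}^K\sum_{i=1}^m\mathbb E\|\mathbf y_{i,t}^k\|^2\Big)^{1/2}.
$$

By Jensen's inequality, applying $\mathbb E_t$ or averaging over $k$ or $i$ does not increase this norm. Neither does delaying a sequence and padding it with zeros.

**LEMMA 5.1.** *Let $\mathbf y_{t+1}=(1-\theta)\mathbf y_t+\theta\mathbf z_t$, where $\theta\in(0,1)$ and $\mathbf z_t$ is $\mathcal F_{t+1}$-measurable. Let the target $\mathbf h_t$ be $\mathcal F_t$-measurable, and set $\mathbf h_{-1}=\mathbf h_0$. If $\mathbf y_0$ is deterministic and $\|\mathbf y_0-\mathbf h_0\|\le\kappa$, then*

$$
\|\mathbf y_{t+1}-\mathbf h_t\|_T\le\sqrt{\frac{\kappa^2}{2\theta T}+\theta\|\mathbf z_t\|_T^2}+\|\mathbb E_t\mathbf z_t-\mathbf h_t\|_T+\frac{1-\theta}\theta\|\mathbf h_t-\mathbf h_{t-1}\|_T.
$$

*The sequences may carry the indices $k$ and $i$.*

*Proof.* Put $a=1-\theta$, $\boldsymbol\xi_t=\mathbf z_t-\mathbb E_t\mathbf z_t$ and $\mathbf d_t=\mathbb E_t\mathbf z_t-\mathbf h_t-\frac a\theta(\mathbf h_t-\mathbf h_{t-1})$. Then $\mathbf y_{t+1}-\mathbf h_t=a(\mathbf y_t-\mathbf h_{t-1})+\theta\boldsymbol\xi_t+\theta\mathbf d_t$, so

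$$
\mathbf y_{t+1}-\mathbf h_t=\Big[a^{t+1}(\mathbf y_0-\mathbf h_0)+\sum_{j=0}^t\theta a^j\boldsymbol\xi_{t-j}\Big]+\sum_{j=0}^t\theta a^j\mathbf d_{t-j}.
$$

The $\boldsymbol\xi_t$ are martingale differences, so the terms in the bracket are orthogonal. The squared norm of the bracket is therefore at most

$$
\frac{a^2\kappa^2/T+\theta^2\|\boldsymbol\xi_t\|_T^2}{1-a^2}\le\frac{\kappa^2}{2\theta T}+\theta\|\mathbf z_t\|_T^2,
$$

where we used $1-a^2=\theta(1+a)$ and $2a^2\le1+a$. The last sum combines delayed copies of $\mathbf d_t$ with total weight at most $1$, so its norm is at most $\|\mathbf d_t\|_T$. The triangle inequality completes the proof. ∎

We measure the inner-level error at the average iterate:

$$
\mathbf e_{i,t}^k=\mathbf U_{i,t+1}^k-g_i^k(\bar{\mathbf x}_t).
$$

**LEMMA 5.2.** *We have $\mathbb E\|\mathbf v_t^k\|^2\le D^2$ and*

$$
\|\mathbb E_t\bar{\mathbf v}_t-\nabla F(\bar{\mathbf x}_t)\|_T\le C_fL_g\|\mathbf x_t^k-\bar{\mathbf x}_t\|_T+C_gL_f\big(\|\mathbf e_{i,t}^k\|_T+2\beta rG\big).
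$$

*Proof.* The first claim is immediate from Step 3. For the second, replace $\mathbf U_{i,t+1}^k$ by $g_i^k(\bar{\mathbf x}_t)$ in Step 3. The resulting vector has conditional mean $\frac1m\sum_i\nabla g_i^k(\mathbf x_t^k)^T\nabla f(g_i^k(\bar{\mathbf x}_t))$, which is within $C_fL_g\|\mathbf x_t^k-\bar{\mathbf x}_t\|$ of $\nabla F^k(\bar{\mathbf x}_t)$.

The replacement changes $\mathbf v_t^k$ by at most $C_gL_f\frac1B\sum_{i\in\mathcal B_t^k}\|\mathbf e_{i,t}^k\|$. On every sample path, $\|\mathbf e_{i,t}^k-\mathbb E_t\mathbf e_{i,t}^k\|=\beta\|\mathbf z_{i,t}^k-\mathbb E_t\mathbf z_{i,t}^k\|\le2\beta rG$. Since $\mathbb E_t\mathbf e_{i,t}^k$ does not depend on the current minibatch,

$$
\mathbb E_t\Big[\frac1B\sum_{i\in\mathcal B_t^k}\|\mathbf e_{i,t}^k\|\Big]\le\frac1m\sum_{i=1}^m\|\mathbb E_t\mathbf e_{i,t}^k\|+2\beta rG.\tag{5.1}
$$

Averaging over $k$ and taking norms proves the claim. ∎

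**LEMMA 5.3.** *We have $\|\mathbf x_t^k-\bar{\mathbf x}_t\|_T\le R$.*

*Proof.* Let $\mathbf X_t$ and $\mathbf M_t$ be the matrices with rows $\mathbf x_t^k$ and $\mathbf m_t^k$. Each $\mathbf m_t^k$ is a convex combination of $\mathbf 0$ and earlier $\mathbf v_s^k$, so $\mathbb E\|\mathbf M_t\|_{\mathrm F}^2\le KD^2$ in the Frobenius norm. Unrolling Steps 4 and 5 gives

$$
(I-J)\mathbf X_t=-\eta\sum_{j=1}^t(I-J)W^{\nu_j}\mathbf M_{t+1-j},
$$

where $\nu_j\ge\lfloor j/p\rfloor$ counts the communication rounds in the last $j$ iterations. Now use $\|(I-J)W^\nu\|\le\lambda^\nu$ and $\sum_{j\ge0}\lambda^{\lfloor j/p\rfloor}=p/(1-\lambda)$, with $0^0=1$. The triangle inequality gives $(\mathbb E\|(I-J)\mathbf X_t\|_{\mathrm F}^2)^{1/2}\le\sqrt K R$ for each $t$. ∎

### 5.2 Proof of Theorem 4.1

*Proof.* Mixing preserves averages, so $\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\eta\bar{\mathbf m}_{t+1}$. Define

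$$
N=\|\bar{\mathbf m}_{t+1}\|_T,\qquad\mathcal E=\|\bar{\mathbf m}_{t+1}-\nabla F(\bar{\mathbf x}_t)\|_T.
$$

With $\bar{\mathbf x}_{-1}=\bar{\mathbf x}_0$, we have $\|\bar{\mathbf x}_t-\bar{\mathbf x}_{t-1}\|_T\le\eta N$. Smoothness and the identity $2\langle\mathbf u,\mathbf w\rangle=\|\mathbf u\|^2+\|\mathbf w\|^2-\|\mathbf u-\mathbf w\|^2$ give

$$
F(\bar{\mathbf x}_{t+1})\le F(\bar{\mathbf x}_t)-\frac\eta2\Big(\|\nabla F(\bar{\mathbf x}_t)\|^2+(1-\eta L_F)\|\bar{\mathbf m}_{t+1}\|^2-\|\bar{\mathbf m}_{t+1}-\nabla F(\bar{\mathbf x}_t)\|^2\Big).
$$

Summing over $t$ and taking expectations yields

$$
\|\nabla F(\bar{\mathbf x}_t)\|_T^2\le\frac{2\Delta}{\eta T}+\mathcal E^2-(1-\eta L_F)N^2.\tag{5.2}
$$

First, apply Lemma 5.1 to $\mathbf U_{i,t}^k$ with target $g_i^k(\bar{\mathbf x}_t)$. Here $\mathbb E_t\mathbf z_{i,t}^k=g_i^k(\mathbf x_t^k)$ and $\mathbb E\|\mathbf z_{i,t}^k\|^2\le rG^2$. With Lemma 5.3, we obtain

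$$
\|\mathbf e_{i,t}^k\|_T\le G\sqrt{\frac1{2\beta T}+\beta r}+C_gR+\frac{1-\beta}\beta C_g\eta N.\tag{5.3}
$$

Second, apply Lemma 5.1 to $\bar{\mathbf m}_t$ with target $\nabla F(\bar{\mathbf x}_t)$. By Eq. (3.2) and Lemmas 5.2 and 5.3,

$$
\mathcal E\le\sqrt{\frac{H^2}{2\gamma T}+\gamma D^2}+C_fL_gR+C_gL_f\|\mathbf e_{i,t}^k\|_T+2\beta rH+\frac{1-\gamma}\gamma L_F\eta N.\tag{5.4}
$$

Let $\mu=\min\{\beta,\gamma\}$. Substitute Eq. (5.3) into Eq. (5.4), and use $C_fL_g+C_g^2L_f\le L_F$ and $\eta L_F\le\mu/(2\sqrt2)$:

$$
\mathcal E\le Z+2\,\frac{1-\mu}\mu L_F\eta N\le Z+\frac{1-\mu}{\sqrt2}N.
$$

Thus $\mathcal E^2\le2Z^2+(1-\mu)^2N^2\le2Z^2+(1-\eta L_F)N^2$. Together with Eq. (5.2), this proves Eq. (4.1).

Finally, let $\beta=\gamma$. If $\gamma r>1/16$, the term $20\gamma rH^2$ in Eq. (4.2) is at least $H^2$, so Eq. (3.2) suffices. Otherwise, apply the Cauchy–Schwarz inequality to the four terms of $Z$ with weights $\frac14,\frac12,\frac18,\frac18$:

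$$
\begin{aligned}
Z^2&\le4L_F^2R^2+2\Big(\frac{H^2}{2\gamma T}+\gamma D^2\Big)+8H^2\Big(\frac1{2\gamma T}+\gamma r\Big)+32\gamma^2r^2H^2\\
&\le4L_F^2R^2+\frac{5H^2}{\gamma T}+10\gamma rH^2+2\gamma D^2.
\end{aligned}
$$

Inserting this into Eq. (4.1) gives Eq. (4.2). ∎

**Remark 4.** The choice of targets matters for correctness as well as length. With targets at the local iterates, [3] needs a negative multiple of $\frac1K\sum_k\|\mathbf m_{t+1}^k\|^2$ in its descent inequality, Eq. (5.17) there. Smoothness supplies only $\|\bar{\mathbf m}_{t+1}\|^2$, which can vanish while the local momenta do not. Our proof needs only the latter quantity.

## 6 Conclusion

We gave one short proof of the convergence bounds for SE-DSCGDM and CE-DSCGDM. Once both estimators are compared with targets at the average iterate, a single moving-average inequality controls them. The topology and the communication period enter only through the consensus radius $R$. The argument recovers the explicit bounds of [3], slightly improves them, and extends them to unequal averaging parameters.

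## Appendix A: Proof of Proposition 4.1

*Proof.* By Eq. (3.1), the constants $C_f=26/c$ and $L_f=400/c^2$ are valid on $\Omega_c$, which contains all values of the $g_i^k$. Only the proof of Lemma 5.2 uses $f$ at other points, so it suffices to prove that lemma again. We drop the index $k$ and put $q=\beta r$.

**Small denominators are rare.** Let $\chi_{i,t}=\mathbb I([\mathbf U_{i,t}]_2<c/2)$, which is $\mathcal F_t$-measurable. Step 2 gives

$$
\frac{[\mathbf U_{i,t}]_2}{c}\ge(1-\beta)^t+\sum_{s<t}Y_s,\qquad Y_s=q(1-\beta)^{t-1-s}\,\mathbb I(i\in\mathcal B_s).
$$

The right side of the inequality has mean $1$. The $Y_s$ are independent and nonnegative, and $\sum_s\mathbb EY_s^2\le q$.

We use the standard lower-tail argument [9]. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-u(Y_s-\mathbb EY_s)}\le e^{u^2\mathbb EY_s^2/2}$ for $u>0$. Markov's inequality with $u=1/(2q)$ gives $\mathbb E\chi_{i,t}\le e^{-u/2+u^2q/2}=e^{-1/(8q)}$. As $e^{-x}\le\min\{x^{-1},x^{-2}\}$ for $x>0$,

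$$
(\mathbb E\chi_{i,t}^2)^{1/2}\le\min\{16q,\ 256q^2\}.\tag{A.1}
$$

**Sampled denominators are never too small.** For $i\in\mathcal B_t$, we have $[\mathbf U_{i,t+1}]_2\ge(1-\beta)[\mathbf U_{i,t}]_2+qc$. If $\chi_{i,t}=0$ or $q\ge1/2$, it follows that $\mathbf U_{i,t+1}\in\Omega_{c/2}$. Otherwise, both $\mathbf U_{i,t+1}$ and $g_i(\bar{\mathbf x}_t)$ lie in $\Omega_{qc}$. In either case, Eq. (3.1) gives

$$
\|\nabla f(\mathbf U_{i,t+1})\|\le\frac{\sqrt2}c\Big(2+\frac{\chi_{i,t}}q\Big),\tag{A.2}
$$

$$
\|\nabla f(\mathbf U_{i,t+1})-\nabla f(g_i(\bar{\mathbf x}_t))\|\le\frac{12}{c^2}\|\mathbf e_{i,t}\|+\frac{2\sqrt2}{qc}\chi_{i,t}.\tag{A.3}
$$

**The two claims of Lemma 5.2.** The minibatch $\mathcal B_t$ is independent of the $\chi_{i,t}$. Hence Jensen's inequality and Eqs. (A.1) and (A.2) give

$$
\mathbb E\|\mathbf v_t\|^2\le\frac{2C_g^2}{c^2}\cdot\frac1m\sum_{i=1}^m\mathbb E\Big(2+\frac{\chi_{i,t}}q\Big)^2\le\frac{2\cdot18^2\,C_g^2}{c^2}\le D^2.
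$$

Next, consider the change in $\mathbf v_t$ caused by the replacement in the proof of Lemma 5.2. By Eqs. (A.3), (5.1) and (A.1), its conditional mean has $\|\cdot\|_T$-norm at most

$$
C_g\Big[\frac{12}{c^2}\big(\|\mathbf e_{i,t}\|_T+2qG\big)+\frac{512\sqrt2\,q}c\Big]\le C_g\,\frac{400}{c^2}\big(\|\mathbf e_{i,t}\|_T+2qG\big),
$$

where we used $G\ge c$. The rest of that proof is unchanged. ∎
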